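# Calibrated standard error for leave-one-out cross-validation of Bayesian models in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard error reported with Bayesian leave-one-out cross-validation (LOO-CV) ignores the dependence between the folds. Sivula, Magnusson and Vehtari (2020) derived an unbiased variance estimator for a one-parameter normal model, and asked whether complex models admit estimators with better calibration. We give a single estimator for all Bayesian models under the log score. It is nonnegative, requires only the full-data posterior, and is exactly unbiased for the variance of the summed pointwise LOO-CV errors at sample size $n-2$. Our main theorem covers models with log-concave priors and bounded exp-concave log-likelihoods, and comparisons between such models. The studentised error is then within $C\log(e+p_{\rm eff})/\sqrt s$ of the standard normal law, where $s$ is the root mean squared error and $p_{\rm eff}$ is the effective number of parameters. The constant does not depend on the sample size, the dimension, the data distribution, or the similarity of the models. In the same class, the usual 95% interval can have limiting coverage below 84%.

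## 1 Introduction

Bayesian models are routinely assessed and compared by the LOO-CV estimate of their expected log pointwise predictive density (elpd). The estimate comes with a standard error that treats the folds as independent (Vehtari et al., 2017). The folds are dependent, and Bengio and Grandvalet (2004) ruled out a universal unbiased estimator of the sampling variance. Sivula et al. (2025) found the usual normal approximation unreliable for models with similar predictions, under misspecification, and in small samples. Sivula et al. (2020) proposed exploiting the structure of the model, and obtained an unbiased estimator for the normal model with fixed variance. They left open whether this route leads to calibrated uncertainty for complex models.

Several special regimes are now understood. Bayle et al. (2020) and Austern and Zhou (2020) prove normal limits under stability conditions. Such conditions can fail in model comparison (Bayle et al., 2025), where the limit may be quadratic (arXiv:2612.26897). They can also fail when the dimension is proportional to $n$. In that regime, corrected intervals are known for point estimates in ridge regression (Pintelas, 2026) and logistic regression (Park and Lee, 2026). For posterior predictive densities, Kepplinger et al. (2026) treat regular models of fixed dimension on the $\sqrt n$ scale.

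We use a structure that all Bayesian models share: the pointwise LOO-CV terms are differences of one function, the log marginal likelihood. This makes the covariance between two pointwise errors a mean square, which can be estimated from leave-two-out predictive densities. We then prove a finite-sample calibration theorem whose assumptions concern only the fitted models. It allows any dimension and any distribution of the covariates and responses on the sample space. It gives asymptotically exact coverage as soon as the error is large compared with $\log^2(e+p_{\rm eff})$ nats. It therefore covers comparisons of similar models, where the error is far below $\sqrt n$ and the dependence between folds contributes at leading order.

Section 1.1 fixes the setting. Section 2 presents the estimator and the results. Section 3 works through three examples, and Section 4 discusses scope and limitations. The lemmas are proved in the Appendix.

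### 1.1 Problem setting

Let $y_1,\dots,y_n$, $n\ge4$, be independent draws from $p_{\rm true}$, and let $N=\{1,\dots,n\}$. An observation may include covariates, on which the model densities are then conditioned. Each of two models $M_1,M_2$ has a proper prior and a log-likelihood $\sum_i\ell(\theta,y_i)$. Neither needs to be correct. For an index set $S$, define
$$
F(S)=\log\frac{p_1(y_S)}{p_2(y_S)},\qquad
R(S)=\int\log\frac{p_1(\tilde y\mid y_S)}{p_2(\tilde y\mid y_S)}\,p_{\rm true}(d\tilde y).
$$
To assess $M_1$ alone, set $\ell\equiv0$ in $M_2$.

For a function $G$ of index sets, let $\Delta_iG(S)=G(S)-G(S\setminus i)$ and $\Delta_T=\prod_{i\in T}\Delta_i$. An omitted argument means $S=N$. Put
$$
L_i=\Delta_iF,\qquad I_{ij}=\Delta_i\Delta_jF,\qquad J_{ijk}=\Delta_i\Delta_j\Delta_kF,
$$
with $I$ and $J$ zero when two indices coincide. Thus $L_i$ is the difference between the two models' values of $\log p(y_i\mid y_{-i})$. The estimand, its estimate and the error are
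$$
\mathrm{elpd}=nR(N),\qquad \widehat{\mathrm{elpd}}=\sum_iL_i,\qquad
\mathrm{err}=\widehat{\mathrm{elpd}}-\mathrm{elpd},\qquad s=(\mathrm E\,\mathrm{err}^2)^{1/2}.
$$
The estimand depends on the data. An interval for it therefore needs $s$, which can be very different from the sampling standard deviation of $\widehat{\mathrm{elpd}}$ (Sivula et al., 2025; see also Section 3).

The pointwise errors $e_i=L_i-R(N\setminus i)$ have mean zero. We write
$$
X_n=\sum_ie_i=\mathrm{err}+\sum_i\Delta_iR,\qquad v_n=\operatorname{Var}X_n. \tag{1}
$$
The naive variance estimator is $\widehat V_{\rm naive}=\frac n{n-1}\sum_i(L_i-\bar L)^2$.

The operator $\mathrm E_i$ integrates over $y_i$, and $P_i=1-\mathrm E_i$. We write $\|\cdot\|$ for the $L^2$ norm over the data and $|\cdot|$ for the Euclidean norm of a vector or array. Sums over $i\ne j$ run over ordered pairs.

## 2 Variance estimator for Bayesian models

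Consider the leave-two-out terms
$$
H_{ij}=F(N)-F(N\setminus\{i,j\})=L_i+L_j-I_{ij},\qquad i\ne j .
$$
No refitting is needed to obtain them, because for each model
$$
\log p(y_i,y_j\mid y_{-ij})=-\log\mathrm E\big[e^{-\ell(\theta,y_i)-\ell(\theta,y_j)}\mid y\big].
$$
Let $\bar H$ be their mean, and define the row effects and residuals
$$
g_i=\frac1{n-2}\sum_{j\ne i}(H_{ij}-\bar H),\qquad Q_{ij}=H_{ij}-\bar H-g_i-g_j . \tag{2}
$$
The proposed estimator is
$$
\widehat V=\frac{n-2}{n-1}\sum_ig_i^2+\frac{n-1}{n}\sum_{i\ne j}Q_{ij}^2,\qquad \widehat{\rm SE}=\widehat V^{1/2}. \tag{3}
$$

### 2.1 Unbiasedness for arbitrary models

Here we assume only that $F_m=F(\{1,\dots,m\})$ is square integrable for $m\le n$. Let $\alpha_m=\|P_1F_m\|^2$ and $\beta_m=\|P_1P_2F_m\|^2$. Let $\omega_k$ be the total variance of the terms of order $k\ge1$ in the Hoeffding decomposition of $F(N)$.

**Lemma 2.1.** *We have $e_i=P_iF$ and $\operatorname{Cov}(e_i,e_j)=\beta_n\ge0$ for $i\ne j$. Moreover,*
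$$
v_m=m\alpha_m+m(m-1)\beta_m,\qquad n\alpha_n=\sum_kk\omega_k,\qquad v_n=\sum_kk^2\omega_k .
$$

*Proof.* See Appendix A.1.

**Lemma 2.2.** *With averages taken over distinct indices,*
$$
\widehat V=\frac{n-2}2\operatorname{avg}(H_{ik}-H_{jk})^2+\frac{(n-2)(n-3)}4\operatorname{avg}(H_{ij}-H_{il}-H_{kj}+H_{kl})^2 .
$$

*Proof.* See Appendix A.2.

**Proposition 2.3.** *For all such models and data distributions,*
$$
\mathrm E\widehat V=v_{n-2},\qquad \frac{n-1}n\,\mathrm E\widehat V_{\rm naive}=(n-1)\alpha_{n-1}\le v_{n-1}.
$$

*Proof.* The difference $L_i-L_j=F(N\setminus j)-F(N\setminus i)$ compares two samples of size $n-1$ that differ in one observation, so its mean square is $2\alpha_{n-1}$. Since $\widehat V_{\rm naive}=\frac n2\operatorname{avg}(L_i-L_j)^2$, the second claim follows from Lemma 2.1.

In the same way, $\|H_{ik}-H_{jk}\|^2=2\alpha_{n-2}$. With $U=N\setminus\{i,j,k,l\}$, the second contrast in Lemma 2.2 is, up to sign,
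$$
F(U\cup\{k,l\})-F(U\cup\{k,j\})-F(U\cup\{i,l\})+F(U\cup\{i,j\}).
$$
The Hoeffding terms that do not involve both added observations cancel. Four orthogonal copies of $P_1P_2F_{n-2}$ remain, so the mean square is $4\beta_{n-2}$. Lemmas 2.1 and 2.2 give the first claim. ∎

*Remark 1.* Proposition 2.3 is consistent with Bengio and Grandvalet (2004), since both the target and the sample size differ from theirs. Its ingredients have precedents.

- Kumar et al. (2013) write the fold covariance as a product of two influences. Lemma 2.1 says that these coincide for the Bayesian log score, so the swap correlations of Pintelas (2026) all equal one.
- The decomposition (2) underlies the bias-corrected jackknife of Efron and Stein (1981), where the pair term is subtracted. It is also the U-centring of Székely and Rizzo (2014).
- Unbiasedness at a reduced sample size appears in nested cross-validation (Bates et al., 2024).
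- Second-order variance terms are used for Stein's risk estimate by Bellec and Zhang (2021) and for likelihood-ratio comparisons by Shi (2015).

### 2.2 Calibration in any dimension

Write $\ell_j=\ell(\theta,y_j)$. We assume that both models satisfy the following for all values in the sample space.

**(A1)** $|\ell(\theta,y)|\le b$.

**(A2)** For every finite data set $y_S$ and every smooth function $G$ of $(\ell_j)_{j\in S}$, the posterior satisfies
$$
\operatorname{Var}(G\mid y_S)\le B\sum_{j\in S}\mathrm E\big[(\partial_jG)^2\mid y_S\big].
$$

**Lemma 2.4.** *Suppose that (A1) holds, that the prior is log-concave on a convex subset of $\mathbb R^d$, and that $\theta\mapsto e^{\eta\ell(\theta,y)}$ is concave for some $\eta>0$ and all $y$. Then (A2) holds with $B$ depending only on $b$ and $\eta$.*

*Proof.* See Appendix A.3.

For example, let the predictor $f_\theta(x)$ be linear in $\theta$, with any number of basis functions. Take any log-concave prior restricted to $\sup_x|f_\theta(x)|\le A$. Logistic regression then has $\eta=e^{-A}$. Normal regression with variance $\sigma_{\rm m}^2$ and responses in $[-A,A]$ has $\eta=\sigma_{\rm m}^2/(4A^2)$. A mixture of any number of fixed densities with values in $[e^{-b},e^b]$, with a log-concave prior on the weights, has $\eta=1$.

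Let $w_i$ be the sum over the two models of $\operatorname{Var}(\ell_i\mid y)$, and set
$$
p_{\rm eff}=\mathrm E\sum_iw_i\le2b^2n,\qquad \Lambda=\log(e+p_{\rm eff}),\qquad \sigma=\sqrt{v_n}.
$$
Thus $p_{\rm eff}$ is the expected WAIC effective number of parameters of the two models together. The remaining lemmas assume (A1) and (A2). The letter $C$ denotes constants that depend only on $b$ and $B$.

The first of these lemmas is the central step. It bounds the effect of deleting observations at every order.

**Lemma 2.5.** *For every data set of any size, every $i$ and $m\ge1$, and every vector $x$,*
$$
\sum_{T\subset N\setminus i,\ |T|=m}(\Delta_TL_i)^2\le m!\,C^mw_i, \tag{4}
$$
$$
\sum_i\Big(\sum_kI_{ik}x_k\Big)^2+\sum_{i,j}\Big(\sum_kJ_{ijk}x_k\Big)^2\le C|x|^2. \tag{5}
$$

*Proof.* See Appendix A.4.

**Lemma 2.6.** *We have*
$$
\|\Delta_iR\|+\|\mathrm E_jI_{ij}\|\le C/n,\qquad \|\mathrm E_kJ_{ijk}\|\le Cn^{-3/2}, \tag{6}
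$$
$$
\sum_{k>C\Lambda^2}k^3\omega_k\le C,\qquad \mathrm E|J|^2\le C\Lambda^2(1+v_n). \tag{7}
$$

*Proof.* See Appendix A.5.

**Lemma 2.7.** *For every data set, $\big|\widehat V-\widehat V_{\rm naive}-|I|^2\big|\le C$. Furthermore,*
$$
|\mathrm E\widehat V-v_n|\le C,\qquad \|\widehat{\rm SE}-\sigma\|\le C\Lambda,\qquad \mathrm E|\widehat V_{\rm naive}-n\alpha_n|\le C\Lambda(1+\sigma).
$$

*Proof.* See Appendix A.6.

**Lemma 2.8.** *If $\sigma\ge1$, then $\sup_t|\Pr(X_n\le t\sigma)-\Phi(t)|\le C\Lambda/\sqrt\sigma$, where $\Phi$ is the standard normal distribution function.*

*Proof.* See Appendix A.7.

**Theorem 2.9.** *Let both models satisfy (A1) and (A2). There is a constant $C=C(b,B)$ such that the following hold for every $n\ge4$ and every $p_{\rm true}$.*

*(i) Accuracy:*
$$
\big|(\mathrm E\widehat V)^{1/2}-s\big|\le C,\qquad \|\widehat{\rm SE}-s\|\le C\Lambda .
$$

*(ii) Calibration:*
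$$
\sup_{t\in\mathbb R}\Big|\Pr\big(\widehat{\mathrm{elpd}}-\mathrm{elpd}\le t\,\widehat{\rm SE}\big)-\Phi(t)\Big|\le\frac{C\Lambda}{\sqrt s}.
$$

*(iii) Coverage for every size of $s$: for all $t>0$,*
$$
\Pr\big(|\widehat{\mathrm{elpd}}-\mathrm{elpd}|>t\,\widehat{\rm SE}+t^2\Lambda\big)\le C/t^2 .
$$

*Proof.* By (1) and (6), $\|\mathrm{err}-X_n\|\le C$, and hence $|s-\sigma|\le C$. Lemma 2.7 now gives (i).

For (ii), enlarging $C$ lets us assume that $s/\Lambda^2$ is large. Then $\sigma\ge\max(1,s/2)$ and $\delta=\Lambda/\sqrt\sigma\le1/2$. By Chebyshev's inequality,
$$
|\widehat{\rm SE}-\sigma|\le\delta\sigma\quad\text{and}\quad|\mathrm{err}-X_n|\le\delta\sigma
$$
outside an event of probability at most $C/\sigma\le C\delta$. When both hold, the event $\{\mathrm{err}\le t\,\widehat{\rm SE}\}$ lies between the two events $\{X_n/\sigma\le t\pm\delta(1+|t|)\}$. We have $|\Phi(t\pm\delta(1+|t|))-\Phi(t)|\le C\delta$ uniformly in $t$, so Lemma 2.8 gives (ii).

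For (iii), Chebyshev's inequality and (i) show that both $|\mathrm{err}|\le ts$ and $s\le\widehat{\rm SE}+t\Lambda$ hold with probability at least $1-C/t^2$. ∎

*Remark 2.* The prior need not be truncated if the posterior concentrates. Suppose that $\ell\le b$ everywhere, and that (A1) and (A2) hold once each prior is restricted to a set $\Theta_0$. Let $\delta_0$ be the probability that some leave-two-out posterior gives $\Theta_0^c$ odds above $1/n$. Adding an observation multiplies these odds by at most $e^{2b}$. Outside the exceptional event, the restriction therefore changes each $L_i$, $H_{ij}$ and $R(N)$ by at most $C/n$. By Lemma 2.2, $\widehat{\rm SE}$ is a seminorm in $H$, and both it and $\mathrm{err}$ change by at most $C$. The proof of (ii) then gives the bound $C\Lambda/\sqrt s+\delta_0$ for the unrestricted models, with $s$ and $\Lambda$ taken from the restricted ones.

## 3 Analytic examples

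We study three cases by direct calculation:

1. a normal model, which separates the sampling variance from the error variance;
2. two similar models, for which only the new interval is calibrated;
3. a bimodal prior, which shows that (A2) cannot be dropped.

**Case 1.** Let $M_1$ be $y_i\sim\mathrm N(\theta,\mathrm{Id}_q)$ with $\theta\sim\mathrm N(0,\sigma_0^2\mathrm{Id}_q)$. For $q=1$ this is the model of Sivula et al. (2020) with unit data variance. Let $M_2$ fix $\theta=0$ and be true. With $\gamma_n=(n+\sigma_0^{-2})^{-1}$,
$$
F=\frac{\gamma_n}2(U_1+U_2)-\frac q2\log(1+n\sigma_0^2),\qquad U_1=\sum_i|y_i|^2,\quad U_2=\sum_{i\ne j}y_i\cdot y_j .
$$
Here $\operatorname{Var}U_1=2nq$ and $\operatorname{Var}U_2=2n(n-1)q$. For fixed $q$, it follows that $\omega_1\to0$ and $\omega_2\to q/2$. Substitution shows that, up to terms vanishing in $L^2$, $\mathrm{err}=U_2/n$ and $\widehat{\mathrm{elpd}}-\mathrm E\,\widehat{\mathrm{elpd}}=U_2/(2n)$. Together with Proposition 2.3, this gives
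$$
\operatorname{Var}(\widehat{\mathrm{elpd}})\to q/2,\qquad \mathrm E\widehat V_{\rm naive}\to q,\qquad \mathrm E\widehat V\to2q,\qquad s^2\to2q .
$$
Even the exact sampling variance would give a standard error of half the correct size.

**Case 2.** Let $y_i=(x_i,u_i)$, with $x_i$ uniform on $q$ cells and $u_i$ an independent fair sign. Let $q\le n$ tend to infinity, however slowly. Model $M_1$ has $p(u\mid x,\theta)=(1+u\theta_x)/2$, with $\theta$ uniform on $[-\frac12,\frac12]^q$. Model $M_2$ fixes $\theta=0$. Lemma 2.4 applies with $\eta=1$.

Permuting the cells or flipping all signs preserves $F$ and $p_{\rm true}$. Hence $\mathrm E[F\mid y_1]$ is constant and $\omega_1=0$. Lemma 2.1 and (4) then give
$$
n\alpha_n\le v_n/2,\qquad 4\operatorname{Var}F\le v_n\le2n(n-1)\beta_n\le2\,\mathrm E|I|^2\le Cp_{\rm eff}.
$$
In a cell with $m$ observations, the negative log posterior has second derivative at least $4m/9$, and each $\ell_i$ is 2-Lipschitz. The Poincaré inequality for strongly log-concave densities gives $w_i\le9/m$, so $p_{\rm eff}\le9q$.

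Given the covariates, $F$ is a sum of independent cell terms. A cell with $m\ge2$ contributes a nonconstant term. By Laplace's method, this term converges in law to $\chi_1^2/2$ after centring as $m\to\infty$. Its variance is therefore bounded below uniformly in $m\ge2$. Each cell has $m\ge2$ with probability bounded below, so $\operatorname{Var}F\ge cq$ for some $c>0$.

Thus $s\asymp\sqrt q$ and $\Lambda/\sqrt s\to0$. By Theorem 2.9, the coverage of $\widehat{\mathrm{elpd}}\pm1.96\,\widehat{\rm SE}$ tends to 95%. By Lemma 2.7, $\widehat V_{\rm naive}/v_n\le\frac12+o_P(1)$. The limiting coverage of the naive interval is therefore at most $2\Phi(1.96/\sqrt2)-1\approx83.4\%$.

**Case 3.** Take one cell in Case 2, and let the prior be uniform on $\{-\frac12,\frac12\}$. Assumption (A1) still holds. With $U=\sum_iu_i$ and $c=\frac12\log3$,
$$
F=\log\cosh(cU)+\frac n2\log\frac34 .
$$
With probability tending to one, $|U|\ge n^{1/3}$. Then $\mathrm{err}=c|U|+o(1)$ and $\widehat V/n\to c^2$ in probability. So $\mathrm{err}/\widehat{\rm SE}$ has a half-normal limit, although $\Lambda/\sqrt s\to0$.

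## 4 Discussion

Improving on the naive variance estimator does not require a separate calculation for each model. Under the log score, the pointwise errors of every Bayesian model are nonnegatively correlated, and the leave-two-out densities measure the missing variance. Under (A1) and (A2), the resulting standard error is accurate to $O(\Lambda)$ nats, and its normal interval is calibrated whenever $s/\Lambda^2\to\infty$.

This separates two difficulties in comparing similar models. The naive standard error has the wrong scale, which can persist as the error grows and is repaired by (3). The error can also be non-normal, but in this class of models that is confined to errors of $O(\Lambda^2)$ nats.

Proposition 2.3 needs only second moments, whereas Theorem 2.9 needs bounded log-likelihoods, up to Remark 2. Its constants grow exponentially in $b$ and are not meant for numerical use. All results assume independent, identically distributed observations and exact posterior expectations. We have not studied Monte Carlo error or run simulations. Unbounded responses and hierarchical models with unknown scale parameters remain open.

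## Appendix A. Proofs for the lemmas

### A.1 Proof of Lemma 2.1

A square-integrable function of the data has an orthogonal Hoeffding decomposition $G=\sum_TG_T$ (Efron and Stein, 1981). The operator $P_i$ keeps the terms with $i\in T$, and $\mathrm E_i$ keeps the others. These operators are commuting orthogonal projections. Write $P_T=\prod_{i\in T}P_i$. Then
$$
P_TF=P_T\Delta_TF,\qquad m!\sum_{|T|=m}\|P_TF\|^2=\sum_kk(k-1)\cdots(k-m+1)\,\omega_k . \tag{8}
$$
Since $\mathrm E_iL_i=R(N\setminus i)$, we have $e_i=P_iL_i=P_iF$. Hence $\mathrm E[e_ie_j]=\|P_iP_jF\|^2$. Summing over $i,j$ and using (8) proves the lemma. ∎

We record three further facts. Let $G^{(k)}$ and $\xi_j^{(k)}$ be any square-integrable variables that do not depend on $y_k$. Then
$$
\operatorname{Var}G\le\sum_k\|G-G^{(k)}\|^2, \tag{9}
$$
$$
0\le\|G\|^2-\|P_TG\|^2\le\sum_{i\in T}\|\mathrm E_iG\|^2, \tag{10}
$$
$$
\Big\|\sum_jP_j\xi_j\Big\|^2\le\sum_j\|\xi_j\|^2+\sum_{j\ne k}\|\xi_j-\xi_j^{(k)}\|^2 . \tag{11}
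$$
The first is the Efron–Stein inequality, and the second holds term by term in the decomposition. The third follows from
$$
\mathrm E[P_j\xi_j\,P_k\xi_k]=\mathrm E\big[P_jP_k(\xi_j-\xi_j^{(k)})\;P_jP_k(\xi_k-\xi_k^{(j)})\big]
$$
and the Cauchy–Schwarz inequality.

### A.2 Proof of Lemma 2.2

By (2), $\sum_ig_i=0$ and $\sum_{j\ne i}Q_{ij}=0$. Let $z=\operatorname{avg}Q_{ij}^2$. The zero row sums give
$$
\operatorname{avg}Q_{ik}Q_{jk}=-\frac z{n-2},\qquad \operatorname{avg}Q_{ij}Q_{kl}=\frac{2z}{(n-2)(n-3)},
$$
and $\sum_{k\ne i,j}(Q_{ik}-Q_{jk})=0$. Expanding the squares yields
$$
\tfrac12\operatorname{avg}(H_{ik}-H_{jk})^2=\frac{|g|^2}{n-1}+\frac{n-1}{n-2}z,
$$
$$
\tfrac14\operatorname{avg}(H_{ij}-H_{il}-H_{kj}+H_{kl})^2=\frac{n-1}{n-3}z .
$$
The stated combination equals $\frac{n-2}{n-1}|g|^2+(n-1)^2z=\widehat V$. ∎

### A.3 Proof of Lemma 2.4

We adapt the argument of Maurey (1991) and Bobkov and Ledoux (2000). The Prékopa–Leindler inequality for a log-concave prior $\pi$ states that
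$$
\int f_0\,d\pi\int f_1\,d\pi\le\Big(\int f\,d\pi\Big)^2
$$
whenever the nonnegative functions satisfy $f_0(\theta)f_1(\theta')\le f(\bar\theta)^2$, where $\bar\theta=(\theta+\theta')/2$.

Let $u_j=\ell_j(\theta)-\ell_j(\theta')\in[-2b,2b]$. Concavity of $e^{\eta\ell_j}$ gives
$$
2\ell_j(\bar\theta)-\ell_j(\theta)-\ell_j(\theta')\ge\frac2\eta\log\cosh\frac{\eta u_j}2\ge\frac{u_j^2}{2B}
$$
for some $B=B(b,\eta)$. Regard $G$ and its gradient $\partial G=(\partial_jG)_j$ as functions of $\theta$. Taylor's theorem on the cube $[-b,b]^S$ shows that, for all small $\varepsilon>0$,
$$
\varepsilon\{G(\theta)-G(\theta')\}\le\varepsilon\,\partial G(\theta)\cdot u+\frac{|u|^2}{4B}\le\varepsilon^2B|\partial G(\theta)|^2+\frac{|u|^2}{2B}.
$$
We may therefore take $f=\exp\sum_j\ell_j$, $f_0=fe^{\varepsilon G-\varepsilon^2B|\partial G|^2}$ and $f_1=fe^{-\varepsilon G}$. This gives
$$
\mathrm E\big[e^{\varepsilon G-\varepsilon^2B|\partial G|^2}\mid y_S\big]\;\mathrm E\big[e^{-\varepsilon G}\mid y_S\big]\le1 .
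$$
The terms of order $\varepsilon^2$ give (A2). ∎

### A.4 Proof of Lemma 2.5

By the triangle inequality, it suffices to treat one model. The data are fixed throughout.

**Step 1: differences of posterior densities.** Call a probability measure $\mu$ *admissible on $S$* if $\mu(d\theta)\propto e^{h(\theta)}p(d\theta\mid y_S)$ with $|h|\le b$. Bounding the density ratio above and below shows that $\mu$ satisfies the inequality in (A2) with constant $e^{2b}B$. For $T\subset S$, define
$$
r_T=\frac{\exp(-\sum_{j\in T}\ell_j)}{\mu\big(\exp(-\sum_{j\in T}\ell_j)\big)},\qquad \mu_T=r_T\,\mu,\qquad \psi_T^\mu=\sum_{U\subset T}(-1)^{|U|}r_U .
$$
Then $\mu_T$ is admissible on $S\setminus T$, and $e^{-2b}\le r_j\le e^{2b}$. Also $\mu(\psi^\mu_T)=0$ for $T\ne\emptyset$.

With $\kappa=e^{4b}B$, we claim that for all admissible $\mu$ and all real coefficients $c_T$,
$$
\mu\Big[\Big(\sum_{|T|=m}c_T\psi_T^\mu\Big)^2\Big]\le m!\,\kappa^m\sum_Tc_T^2 . \tag{12}
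$$
The case $m=0$ is trivial. Differentiating in the coordinate $\ell_j$, with the normalising constants fixed, gives
$$
\partial_j\psi_T^\mu=r_j\,\psi_{T\setminus j}^{\mu_j}\quad\text{for }j\in T,
$$
and zero for $j\notin T$. For $m\ge1$, the left side of (12) is a variance. Since $\mu(r_j^2G^2)\le e^{2b}\mu_j(G^2)$, it is at most
$$
\kappa\sum_j\mu_j\Big[\Big(\sum_{T\ni j}c_T\psi_{T\setminus j}^{\mu_j}\Big)^2\Big]\le\kappa\,(m-1)!\,\kappa^{m-1}\sum_j\sum_{T\ni j}c_T^2
$$
by induction. This proves (12). By duality, for bounded $\varphi$ and $m\ge1$,
$$
\sum_{|T|=m}\mu(\varphi\psi_T^\mu)^2\le m!\,\kappa^m\operatorname{Var}_\mu\varphi . \tag{13}
$$

**Step 2: proof of (4).** For $0\le t\le1$, let $\mu^t\propto e^{t\ell_i}p(d\theta\mid y_{N\setminus i})$, which is admissible on $N\setminus i$. For $U\subset N\setminus i$, differentiating the log normalising constant in $t$ gives
$$
\Delta_iF(N\setminus U)=\int_0^1\mu_U^t(\ell_i)\,dt .
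$$
Hence $\Delta_TL_i=\int_0^1\mu^t(\ell_i\psi_T^{\mu^t})\,dt$. Jensen's inequality, (13), and $\operatorname{Var}_{\mu^t}\ell_i\le e^{2b}w_i$ give (4). In particular,
$$
\sum_jI_{ij}^2+\sum_{j,k}J_{ijk}^2\le C\quad\text{for every }i. \tag{14}
$$

**Step 3: the bound on $I$.** Now let $\mu$ be the full posterior, and put $\Gamma_{ij}=\operatorname{Cov}_\mu(r_i,r_j)$. By (12) with $m=1$, the operator norm of $\Gamma$ is at most $\kappa$. For $k\notin U$,
$$
\Delta_kF(N\setminus U)=L_k-\log\mu_U(r_k),\qquad e^{-2b}\le\mu_U(r_k)\le e^{2b}. \tag{15}
$$
Thus $I_{ik}=\log(1+\Gamma_{ik})$ and $|I_{ik}-\Gamma_{ik}|\le C\Gamma_{ik}^2$ for $i\ne k$. The symmetric matrix $I-\Gamma$ has absolute row sums at most $\kappa+C\kappa^2$. Therefore $I$ has operator norm at most $C$.

**Step 4: the bound on $J$.** For $i\ne j$ and every $k$, define
$$
u_{ijk}=\mu(r_k\psi^\mu_{\{i,j\}})-\Gamma_{ik}\Gamma_{jk}.
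$$
Apply (13) with $\varphi=\sum_kx_kr_k$, whose variance is at most $\kappa|x|^2$. Together with $|\Gamma\operatorname{diag}(x)\Gamma|\le\kappa^2|x|$, this gives
$$
\sum_{i\ne j}\Big(\sum_ku_{ijk}x_k\Big)^2\le C|x|^2. \tag{16}
$$
Taking $x$ to be a coordinate vector shows that $\sum_{j\ne i}u_{iji}^2\le C$. Hence (16) remains true when the terms $k\in\{i,j\}$ are omitted.

For distinct $i,j,k$, expanding $\psi^\mu_{\{i,j\}}$ and using (15) gives
$$
u_{ijk}=\mu_{\{i,j\}}(r_k)-\mu_i(r_k)\mu_j(r_k)=(1+\Gamma_{ik})(1+\Gamma_{jk})(e^{-J_{ijk}}-1).
$$
All these quantities are bounded. It follows that
$$
|J_{ijk}+u_{ijk}|\le C|J_{ijk}|\,z_{ijk},\qquad z_{ijk}=|J_{ijk}|+|\Gamma_{ik}|+|\Gamma_{jk}|,
$$
and $\sum_kz_{ijk}^2\le C$. By Cauchy–Schwarz and (14),
$$
\sum_{i,j}\Big(\sum_k|x_kJ_{ijk}|\,z_{ijk}\Big)^2\le C\sum_kx_k^2\sum_{i,j}J_{ijk}^2\le C|x|^2 .
$$
Combining this with (16) completes the proof of (5). ∎

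### A.5 Proof of Lemma 2.6

By (4) and exchangeability, at sample sizes $n$ and $n+1$,
$$
\|\Delta_TF\|^2\le Cn^{1-|T|},\qquad 2\le|T|\le4. \tag{17}
$$
Fix $T$ with $|T|=m\in\{1,2\}$. For $k\notin T$,
$$
\mathrm E_k\Delta_{T\cup k}F=\Delta_TR(N\setminus k)=\Delta_TR-\Delta_{T\cup k}R. \tag{18}
$$
With an additional independent observation, $R(S)=\mathrm E_{n+1}\Delta_{n+1}F(S\cup\{n+1\})$. So (17) gives $\|\Delta_{T\cup k}R\|^2\le Cn^{-m-1}$. Summing (18) over $k\notin T$,
$$
(n-m)\Delta_TR=\sum_k\Delta_{T\cup k}F-\sum_kP_k\Delta_{T\cup k}F+\sum_k\Delta_{T\cup k}R .
$$
Each sum has squared norm at most $Cn^{1-m}$. For the first, use (5) with $x=(1,\dots,1)$ and exchangeability. For the second, use (11) and (17), which give $C(n\cdot n^{-m}+n^2\cdot n^{-m-1})$. For the third, use the triangle inequality. Hence $\|\Delta_TR\|^2\le Cn^{-m-1}$, and (18) gives the rest of (6).

Next, (4) and (8) give, for some $C_0\ge1$ and all $m\ge1$,
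$$
\sum_kk(k-1)\cdots(k-m)\,\omega_k\le(m!)^2C_0^m\,p_{\rm eff}.
$$
Choose $m=\lceil\Lambda\rceil+2$ and $K=2e^2C_0m^2\le C\Lambda^2$. For $k>K$, the product on the left is at least $(k/2)^{m+1}$. Since $p_{\rm eff}\le e^m$,
$$
\sum_{k>K}k^3\omega_k\le2K^2\Big(\frac{2C_0m^2}K\Big)^mp_{\rm eff}\le2K^2e^{-m}\le C .
$$
Finally, (6), (8) and (10) yield
$$
\mathrm E|J|^2\le\sum_kk^3\omega_k+C\le Kv_n+C .\qquad∎
$$

### A.6 Proof of Lemma 2.7

Apply the decomposition (2) to the array $I$, obtaining $\bar I$, $g'$ and $Q'$. Then $g_i=L_i-\bar L-g_i'$ and $Q=-Q'$. By (5), $|\bar I|\le C/n$ and $|g'|\le C/\sqrt n$. Orthogonality gives
$$
|I|^2-\sum_{i\ne j}Q_{ij}^2=n(n-1)\bar I^2+2(n-2)|g'|^2\le C .
$$
Since $|L_i|\le2b$, the quantities $|g|^2$ and $\sum_i(L_i-\bar L)^2$ also differ by at most $C$. All these sums of squares are at most $Cn$, so the factors $1+O(1/n)$ in the estimators contribute at most $C$. This proves the first claim.

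Put $a_i=L_i-\mathrm EL_i$ and $\rho_i=\mathrm E_ia_i=R(N\setminus i)-\mathrm ER(N\setminus i)$, so that $a_i=e_i+\rho_i$. By (6) and (9),
$$
\mathrm E|\rho|^2\le\sum_{i\ne j}\|\mathrm E_iI_{ij}\|^2\le C. \tag{19}
$$
Let $W_1=|a|^2$, $W_2=|I|^2$ and $W=W_1+W_2$. By (10) and (19),
$$
0\le\mathrm EW_1-n\alpha_n\le C,\qquad 0\le\mathrm EW-v_n\le C .
$$
In particular $v_n\le Cn$, so $\mathrm E(\sum_ia_i)^2\le2v_n+2n\,\mathrm E|\rho|^2\le Cn$. Since $\sum_i(L_i-\bar L)^2=W_1-(\sum_ia_i)^2/n$, we obtain
$$
\mathrm E|\widehat V_{\rm naive}-W_1|+\mathrm E|\widehat V-W|\le C. \tag{20}
$$
This gives $|\mathrm E\widehat V-v_n|\le C$. By (7),
$$
D^2:=1+\mathrm E\big(|a|^2+|I|^2+|J|^2\big)\le C\Lambda^2(1+v_n). \tag{21}
$$

Now delete $y_k$, keeping the centring constant $\mathrm EL_i$ fixed. Then
$$
\Delta_kW_1=a_k^2+2(Ia)_k-\sum_iI_{ik}^2,
$$
$$
\Delta_kW_2=2\sum_iI_{ik}^2+2\sum_{i,j}I_{ij}J_{ijk}-\sum_{i,j}J_{ijk}^2 .
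$$
Square each term and sum over $k$. By (5) and its transpose, the middle terms give at most $C|a|^2$ and $C|I|^2$. By (14) and $|a_k|\le4b$, the others give at most $C(|a|^2+|I|^2+|J|^2)$. So (9) yields
$$
\operatorname{Var}W_1+\operatorname{Var}W\le CD^2. \tag{22}
$$
With (20) and (21), this proves the claim about $\widehat V_{\rm naive}$.

For the standard error, (20) gives $\|\widehat{\rm SE}-\sqrt W\|^2\le C$, and we have $|\sqrt{\mathrm EW}-\sigma|\le C$. If $\mathrm EW\ge1$, then
$$
\|\sqrt W-\sqrt{\mathrm EW}\|^2\le\operatorname{Var}W/\mathrm EW\le C\Lambda^2 .
$$
If $\mathrm EW<1$, the left side is at most 2. ∎

### A.7 Proof of Lemma 2.8

We use Stein's method with discrete differences, in the spirit of Chatterjee (2008), and keep the notation of A.6. Let $Z$ be standard normal. Two standard facts are needed (Chen et al., 2011). For each 1-Lipschitz $h$, the equation $f'(x)-xf(x)=h(x)-\mathrm Eh(Z)$ has a solution with $|f'|\le1$ and $|f''|\le2$. The Kolmogorov distance to $Z$ is at most $2\sqrt{d_W}$, where $d_W$ is the Wasserstein distance.

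**Step 1: the Stein identity.** Write $X=X_n$ and $Y_i=\sum_{j\ne i}P_jI_{ij}$. The variable
$$
X^{(i)}=X-e_i-Y_i=\sum_{j\ne i}P_j\Delta_jF(N\setminus i)
$$
does not depend on $y_i$. Therefore
$$
\mathrm E[Xf(X/\sigma)]=\sum_i\mathrm E\big[e_i\{f(X/\sigma)-f(X^{(i)}/\sigma)\}\big].
$$
By (11), $\mathrm E|Y|^2\le\mathrm E(|I|^2+|J|^2)\le D^2$. Also $|e_i|\le4b$ and $\sum_i\mathrm Ee_i^2\le D^2$. Taylor expansion at $X/\sigma$ gives
$$
d_W(X/\sigma,Z)\le\frac{\mathrm E|\tau-\sigma^2|}{\sigma^2}+\frac{CD^2}{\sigma^3},\qquad \tau=\sum_ie_i(e_i+Y_i). \tag{23}
$$

**Step 2: comparison of $\tau$ with $W$.** Let $\xi_j=\sum_{i\ne j}(a_i-I_{ij})I_{ij}$. The factor $a_i-I_{ij}$ does not depend on $y_j$, so $P_j\xi_j=\sum_{i\ne j}(a_i-I_{ij})P_jI_{ij}$. Substituting $e_i=a_i-\rho_i$ gives the identity
$$
\tau-W=\sum_jP_j\xi_j-\sum_{i\ne j}I_{ij}\,\mathrm E_jI_{ij}-\rho\cdot(2a+Y)+|\rho|^2 . \tag{24}
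$$
By (19) and Cauchy–Schwarz, the last three terms have $L^1$ norm at most $CD$.

We bound the first term by (11). Since $\xi_j=(Ia)_j-\sum_iI_{ij}^2$, (5) and (14) give $|\xi|^2\le C(|a|^2+|I|^2)$. For $k\ne j$, deleting $y_k$ replaces $a_i$ by $a_i-I_{ik}$ and $I_{ij}$ by $I_{ij}-J_{ijk}$. Hence
$$
\Delta_k\xi_j=(a_k-I_{jk})I_{jk}+\sum_iI_{ij}I_{ik}+\sum_ia_iJ_{ijk}-\sum_i(2I_{ij}+I_{ik}-J_{ijk})J_{ijk}.
$$
Square these four terms and sum over $j\ne k$.

- The first gives at most $C|I|^2$, because $a_k-I_{jk}$ is bounded.
- The second gives at most $C|I|^2$, by the operator bound on $I$.
- The third gives at most $C|a|^2$, by (5).
- The fourth gives at most $C|J|^2$, by Cauchy–Schwarz in $i$ and (14).

Thus $\|\sum_jP_j\xi_j\|\le CD$.

**Step 3: conclusion.** By (22), (24) and $|\mathrm EW-\sigma^2|\le C$, we have $\mathrm E|\tau-\sigma^2|\le CD$. For $\sigma\ge1$, (21) gives $D\le C\Lambda\sigma$. So (23) yields $d_W(X/\sigma,Z)\le C\Lambda^2/\sigma$, and the Kolmogorov distance is at most $C\Lambda/\sqrt\sigma$. ∎
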